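# Fractional Brownian limits for the outputs of deep fully convolutional networks with time series input

Claude

*Autonomous unpublished manuscript*

**Abstract.** For long time series inputs, the output of a fully convolutional network (FCN) with global average pooling (GAP) is asymptotically Gaussian. In published simulations with up to four layers, the block structure of the limiting correlation matrix fades with depth. We prove that it returns at large depth. For ReLU networks with He initialization and widths at least proportional to the depth $L$, the covariance matrix collapses to rank one, and the correlations between active channels tend to one at the exact rate $L^{-1/2}$. The correction is governed by fractional Brownian motion with Hurst index $2/3$, although the weights are independent and the input has short memory. Up to a term shared by all channels, each active channel evaluates its own fractional Brownian path at the slope of the smoothed input energy.

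## 1 Introduction

Before any training has taken place, an architecture already determines which features of the data reach the output. For time series, one can study this by feeding a stationary process into the network and asking which characteristics of its law remain visible.

Betken, Micali and Schmidt-Hieber (2026) showed that the pooled output of a fixed FCN is asymptotically normal, with a long-run covariance matrix $\Sigma^{\mathrm{GAP}}$. They computed this matrix for one layer and Gaussian AR(1) input. For filter width one, they found blocks of perfectly correlated channels. In their Figure 3, which uses He initialization and $L\le4$ layers, the blocks dissolve as the network grows. This raises the question of what $\Sigma^{\mathrm{GAP}}$ becomes as $L\to\infty$.

We answer this question for networks of finite width. Each channel is active with probability $1/2$, and the active channels merge into a single block. The leading eigenvalue of $\Sigma^{\mathrm{GAP}}$ has order one and reflects the fluctuations of the sample variance of the input. The other eigenvalues of the block have exact order $L^{-1/2}$, and we identify their joint limit law. Up to a scale factor, this law depends neither on the input process nor on the filter width.

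These statements follow from a description of the function that a deep FCN computes. After normalization, an active channel $i$ satisfies

$$H^{(L)}_{t,i}\approx \xi_i\,r_t+\gamma L^{-1/2}B_i(G_t).$$

Here $\xi_i$ is a Gaussian coefficient, $r_t$ is approximately a local root mean square of the input, and $G_t$ is the rescaled slope of the smoothed squared input. The $B_i$ are independent fractional Brownian motions with Hurst index $2/3$, created by the random weights.

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_q$ for the $L^q$-norm of a random variable, $\varphi$ for the standard normal density, and $\sigma(x)=\max\{x,0\}$. The $j$-th largest eigenvalue is $\operatorname{eig}_j$. Unless stated otherwise, limits are taken as $L\to\infty$ and $L$ is assumed large. An event holds *with overwhelming probability* (w.o.p.) if, for every $q$, its complement has probability at most $C_qL^{-q}$. Constants never depend on $L$ or on the regular sequences defined below.

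## 2 The smoothed energy of linear processes

For a sequence $\mathbf x=(\mathbf x_t)_{t\in\mathbb Z}$ in $\mathbb R^d$, call $Y_t=Y_t(\mathbf x):=\|\mathbf x_t\|^2/d$ its energy.

**Assumption 1.** The input is $\mathbf X_t=\sum_{j\ge0}A_j\mathbf Z_{t-j}$, where the $\mathbf Z_t$ are i.i.d., centered, and have moments of all orders, and $\sum_jj^q\|A_j\|<\infty$ for all $q$. Its energy satisfies

$$\mathbb E[Y_0]=1,\qquad \tau^2:=\sum_{h\in\mathbb Z}\operatorname{Cov}(Y_0,Y_h)>0.$$

The coefficient condition holds for all causal ARMA models. Requiring $\mathbb E[Y_0]=1$ is only a normalization, because the networks below are positively homogeneous.

Fix a filter width $k\ge2$ and set

$$Pf_t:=\frac1k\sum_{j=0}^{k-1}f_{t+j},\qquad \nabla f_t:=f_{t+1}-f_t,\qquad s^2:=\frac{k^2-1}{12},\qquad b:=s\sqrt L .$$

The operator $P^L$ smooths on the scale $b$. The rescaled level and slope of the smoothed energy are

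$$\Gamma_t:=b^{1/2}(P^LY_t-1),\qquad G_t:=2\pi^{1/4}b^{3/2}\,\nabla P^LY_t .$$

**Definition 1.** Fix $\delta\in(0,1/4]$ and let $\lambda:=L^{\delta/1000}$. A sequence $\mathbf x$ is *regular* if

$$|\nabla^aP^\ell(Y-1)_t|\le\lambda(\ell+1)^{-1/4-a/2}\qquad\text{for } a\in\{0,1,2\},\ 0\le\ell\le L,\ 0\le t\le kL.$$

The constant sequence $\mathbf 1$, all of whose entries equal one, is regular and has $G_t=0$.

**Lemma 1.** *Under Assumption 1, $\mathbf X$ is regular w.o.p., and all moments of $\Gamma_0$ and $G_0$ are bounded in $L$. The finite-dimensional distributions of $(\Gamma_{\lfloor bu\rfloor},G_{\lfloor bu\rfloor})_{u\in\mathbb R}$ converge to those of $\tau(\bar\Gamma_u,\bar G_u)_{u\in\mathbb R}$. Here $(\bar\Gamma,\bar G)$ is a centered stationary Gaussian process, $\operatorname{Cov}(\bar\Gamma_0,\bar G_u)$ is odd in $u$, and*

$$\operatorname{Cov}(\bar G_0,\bar G_u)=\rho(u):=(1-u^2/2)\,e^{-u^2/4}.$$

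The lemma is proved in Appendix B.

## 3 Deep fully convolutional networks

**Definition 2** (FCN with He initialization). Let $m_0=d$. Let $W^{(\ell)}$, $\ell=1,\dots,L$, be independent $m_\ell\times km_{\ell-1}$ matrices with i.i.d. standard normal entries, independent of the input. Set $\mathbf H^{(0)}_t=\mathbf x_t$ and

$$\mathbf U^{(\ell)}_t:=\sqrt{\frac{2}{km_{\ell-1}}}\,\big(\mathbf H_t^{(\ell-1)},\dots,\mathbf H^{(\ell-1)}_{t+k-1}\big)\in\mathbb R^{km_{\ell-1}},\qquad \mathbf H^{(\ell)}_t:=\sigma\big(W^{(\ell)}\mathbf U_t^{(\ell)}\big).$$

This is a ReLU FCN with zero biases and no residual connections. We keep $m_L=M$ fixed, which amounts to observing $M$ channels of an arbitrary last layer. The rows of $W^{(L)}$ are $\mathbf w_1,\dots,\mathbf w_M$.

We measure activations relative to the response to the constant input, which does not depend on $t$. Write $\mathbf U^{(L)}_t(\mathbf 1)=\Lambda\mathbf u_\circ$ with $\Lambda\ge0$ and $\|\mathbf u_\circ\|=1$, and define

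$$\xi_i:=\langle\mathbf w_i,\mathbf u_\circ\rangle,\qquad r_t(\mathbf x):=\Lambda^{-1}\langle\mathbf U_t^{(L)}(\mathbf x),\mathbf u_\circ\rangle,\qquad \gamma:=\Big(\frac{3\sqrt\pi}{32s}\Big)^{1/3}.$$

By convention, the direction of a zero vector is the first basis vector, and a quotient by zero is zero. The $\xi_i$ are then i.i.d. standard normal.

**Theorem 2.** *Assume $m_1,\dots,m_{L-1}\ge L^{1/2+\delta}$. Let $\mathbf x,\mathbf y$ be regular, and let $\theta$ be the angle between $\mathbf U_0^{(L)}(\mathbf x)$ and $\mathbf U_0^{(L)}(\mathbf y)$. Then, w.o.p., $\Lambda>0$,*

$$\Big|\Lambda^{-2}\|\mathbf U^{(L)}_0(\mathbf x)\|^2-P^LY_0(\mathbf x)\Big|\le L^{-1/4-\delta/3},\tag{1}$$

*and*

$$\Big|1-\cos\theta-\frac{\gamma^2}{2L}\,|G_0(\mathbf x)-G_0(\mathbf y)|^{4/3}\Big|\le L^{-1-\delta/5}.\tag{2}$$

Appendix A contains the proof. Informally, each ReLU lowers $1-\cos\theta$ by about $\theta^3/(3\pi)$. Each convolution raises it, because the two inputs distribute their energy differently over the $k$ filter positions. This increase is proportional to the squared difference of the two slopes, and (2) is the balance between the two effects.

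The expression $|G-G'|^{4/3}$ is the increment variance of *fractional Brownian motion with Hurst index $2/3$*. This is the continuous centered Gaussian process on $\mathbb R$ with covariance

$$K(u,v)=\tfrac12\big(|u|^{4/3}+|v|^{4/3}-|u-v|^{4/3}\big).$$

The next result couples the network to this process.

**Theorem 3.** *Assume $m_1,\dots,m_{L-1}\ge L^{1/2+\delta}$. On an extension of the probability space of the weights, there are independent fractional Brownian motions $B_1,\dots,B_M$ with Hurst index $2/3$, independent of $(\xi_1,\dots,\xi_M)$ and of the first $L-1$ layers, with the following property. For every regular $\mathbf x$ and every $i$, w.o.p.,*

$$\Big|\Lambda^{-1}\langle\mathbf w_i,\mathbf U^{(L)}_0(\mathbf x)\rangle-\xi_ir_0(\mathbf x)-\frac{\gamma}{\sqrt L}B_i\big(G_0(\mathbf x)\big)\Big|\le L^{-1/2-\delta/25}\tag{3}$$

*and*

$$\big|r_0(\mathbf x)-\tfrac12\big(1+P^LY_0(\mathbf x)\big)\big|\le L^{-1/4-\delta/3}.\tag{4}$$

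See Appendix C for the proof. The widths may be much smaller than the depth. The coupling depends on $L$ but not on the input, so the same paths serve all processes satisfying Assumption 1.

## 4 The GAP layer at large depth

Let $\mathbb E_X$ and $\operatorname{Cov}_X$ refer to the input alone, with the weights and the $B_i$ held fixed. For an input observed at $n$ time points and padded with zeros, let $\mathrm{GAP}=n^{-1}\sum_{t=1}^n\mathbf H^{(L)}_t$. Theorem 3 of Betken et al. (2026) gives, for fixed weights and $n\to\infty$,

$$\sqrt n\big(\mathrm{GAP}-\mathbb E_X[\mathrm{GAP}]\big)\xrightarrow{\mathcal D}\mathcal N(0,\Sigma^{\mathrm{GAP}}),\qquad \Sigma^{\mathrm{GAP}}_{ij}=\sum_{h\in\mathbb Z}\operatorname{Cov}_X\big(H^{(L)}_{0,i},H^{(L)}_{h,j}\big).$$

We have written their covariance formula in its symmetric, two-sided form. Let $\mathcal R^{\mathrm{GAP}}$ be the associated correlation matrix, and let $\boldsymbol\mu:=\mathbb E_X[\mathbf H_0^{(L)}]$ be the limiting mean.

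Call channel $i$ *active* if $\xi_i>0$, and put $\mathbf h:=(\sigma(\xi_1),\dots,\sigma(\xi_M))^\top$. Let $\Pi$ be the orthogonal projection onto the vectors that are supported on the active channels and orthogonal to $\mathbf h$. With $\mathbf B=(B_1,\dots,B_M)^\top$ from Theorem 3 for $\delta=1/4$, define the random matrix

$$\mathcal V_{ij}:=\int_{\mathbb R}\operatorname{Cov}\big(B_i(\tau\bar G_0),B_j(\tau\bar G_u)\,\big|\,\mathbf B\big)\,du ,$$

where $\bar G$ is independent of $\mathbf B$.

**Theorem 4.** *Let Assumption 1 hold and let $m_1,\dots,m_{L-1}\ge cL$ for some $c>0$. Then $\log\Lambda=O_{\mathbb P}(1)$, the matrix $\mathcal V$ is almost surely positive definite, and the following statements hold.*

*(i) The covariance matrix satisfies*
$$\Lambda^{-2}\Sigma^{\mathrm{GAP}}=\frac{\tau^2}{4}\,\mathbf h\mathbf h^\top+o_{\mathbb P}(1).$$

*(ii) On the event that channels $i\ne j$ are active,*
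$$\sqrt L\,\big(1-\mathcal R^{\mathrm{GAP}}_{ij}\big)=\frac{2s\gamma^2}{\tau^2}\Big(\frac{\mathcal V_{ii}}{\xi_i^2}-\frac{2\mathcal V_{ij}}{\xi_i\xi_j}+\frac{\mathcal V_{jj}}{\xi_j^2}\Big)+o_{\mathbb P}(1).$$

*(iii) For $j=1,\dots,M-1$,*
$$\sqrt L\,\Lambda^{-2}\operatorname{eig}_{j+1}(\Sigma^{\mathrm{GAP}})=s\gamma^2\operatorname{eig}_j(\Pi\mathcal V\Pi)+o_{\mathbb P}(1).$$

*(iv) The mean satisfies $\Lambda^{-1}\boldsymbol\mu=\mathbf h+o_{\mathbb P}(1)$ and*
$$\sqrt L\,\Lambda^{-1}\Pi\boldsymbol\mu=\gamma\,\Pi\int_{\mathbb R}\mathbf B(\tau u)\varphi(u)\,du+o_{\mathbb P}(1).$$

The proof is in Appendix C. The joint law of $(\xi_1,\dots,\xi_M,\mathbf B)$ does not depend on $L$, so each statement yields convergence in distribution. Positive definiteness of $\mathcal V$ shows that the rate $L^{-1/2}$ is exact on the active block.

By self-similarity, $\mathcal V$ has the law of $\tau^{4/3}\mathcal V^*$, where $\mathcal V^*$ is the parameter-free matrix obtained for $\tau=1$. For example, conditionally on channels 1 and 2 being active,

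$$\sqrt L\,\big(1-\mathcal R_{12}^{\mathrm{GAP}}\big)\xrightarrow{\mathcal D}2s\gamma^2\tau^{-2/3}\big(N_1^{-2}+N_2^{-2}\big)\mathcal V^*_{11},$$

with $N_1,N_2$ independent standard normal variables, independent of $\mathcal V^*$.

Once the variance is normalized, the input law enters Theorem 4 only through $\tau$. For $d=1$, Proposition 7.3.1 of Brockwell and Davis (1991) gives

$$\tau^2=\kappa_4+2\sum_{h\in\mathbb Z}\operatorname{Corr}(X_0,X_h)^2,$$

where $\kappa_4$ is the excess kurtosis of the innovations. Thus these limits retain the kurtosis and the sum of squared autocorrelations through a single number. They lose the skewness and the signs of the autocorrelations.

As an example, take $k=3$ and the Gaussian AR(1) input with coefficient $0.65$ used by Betken et al. Then $\tau^2\approx4.93$ and $\gamma\approx0.59$. By (2), the angle between two independent realizations has scale $\gamma(2\tau^2)^{1/3}L^{-1/2}\approx1.26\,L^{-1/2}$. This exceeds the infinite-width fully connected value $3\pi/L$ only from about 56 layers on, so one should not expect to see the regime of Theorem 4 with four layers.

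## 5 Related literature

The closest work is Betken et al. (2026), whose results hold at fixed depth. They cover arbitrary weights and residual connections, and they need only second moments. Theorem 4 describes their limit law at large depth, under He initialization and stronger assumptions on the input.

For fully connected ReLU networks of infinite width, the correlation map is due to Cho and Saul (2009). Hayou et al. (2019a) derived from it the angle $3\pi/L$. Jakub and Nica (2024) studied finite-width corrections, and Lemma 5 below is a simple expansion of the same kind. The role of $\sum_\ell1/m_\ell$ in controlling the overall scale was identified by Hanin and Rolnick (2018).

The infinite-width kernel recursion for convolutional networks appears in Garriga-Alonso et al. (2019) and Novak et al. (2019). Xiao et al. (2018, 2020) analyze large depth on a fixed grid, where spatial structure decays and the behavior approaches that of fully connected networks. The critical rates of Hayou et al. (2019b) for convolutional networks assume a first-layer covariance that does not depend on the positions. Here $n\to\infty$ comes before $L\to\infty$, so the energy never becomes constant in time, and its slope dominates the angle.

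Nachum et al. (2022) showed for one layer that the contraction depends on the local structure of the inputs. The smoothing scale $\sqrt L$ is the effective receptive field of Luo et al. (2016). Fractional processes also arise for residual networks whose weights are correlated across layers (Marion et al., 2022; Benning et al., 2026). There the process is indexed by depth, whereas ours is indexed by a statistic of the input.

We do not treat trained weights, residual connections or batch normalization. We also leave open how far the width condition in Theorem 4 can be relaxed.

# Appendix

### Additional notation

Define

$$\omega(e):=\frac1\pi\int_0^e\arccos(1-u)\,du\quad(0\le e\le2),\qquad \psi(e):=e-\omega(e),$$

with $\omega(e)=0$ for $e<0$ and $\omega(e)=e-1$ for $e>2$. Both functions are nondecreasing and 1-Lipschitz, and $\psi$ is concave. With $c_0:=2\sqrt2/(3\pi)$,

$$c_0e^{3/2}\le\omega(e)\le c_0e^{3/2}+Ce^{5/2},\qquad 0\le e\le2.\tag{5}$$

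For jointly Gaussian standard normal $g,g'$ with correlation $1-e$, the formula of Cho and Saul (2009) is equivalent to $\mathbb E(\sigma(g)-\sigma(g'))^2=\psi(e)$.

Write $P^\ell f_t=\sum_jp_\ell(j)f_{t+j}$ and $t_\ell:=\ell(k-1)/2$. Thus $p_\ell$ is the mass function of a sum of $\ell$ independent uniform variables on $\{0,\dots,k-1\}$. The Edgeworth expansion with nonuniform remainder in the lattice local limit theorem (Petrov, 1975, Chapter VII) gives, for all $q$ and $a\in\{0,1,2\}$,

$$|\nabla^ap_\ell(j)|\le C_q(\ell+1)^{-(a+1)/2}\Big(1+\frac{|j-t_\ell|}{\sqrt{\ell+1}}\Big)^{-q}.\tag{6}$$

It also gives $b^{a+1}\nabla^ap_L(\lfloor t_L+bu\rfloor)\to\varphi^{(a)}(u)$.

## A Proof of Theorem 2

Let $m:=\min_{1\le\ell<L}m_\ell$ and $T_L:=\lceil L^{1/2+\delta/8}\rceil$. The *cone* is the set of $(\ell,t)$ with $0\le\ell\le L$ and $0\le t\le(k-1)(L-\ell)$. Let $\mathbf u^\ell_t(\mathbf x)$ be the direction of $\mathbf U^{(\ell)}_t(\mathbf x)$, and set

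$$S^\ell_t(\mathbf x):=\frac2{m_\ell}\big\|\sigma\big(W^{(\ell)}\mathbf u_t^\ell(\mathbf x)\big)\big\|^2,\qquad Q^\ell_t(\mathbf x):=\frac{\|\mathbf H^{(\ell)}_t(\mathbf x)\|^2}{\|\mathbf H_t^{(\ell)}(\mathbf 1)\|^2},$$

$$e^\ell_t(\mathbf x,\mathbf y):=1-\langle\mathbf u^\ell_t(\mathbf x),\mathbf u_t^\ell(\mathbf y)\rangle .$$

**Step 1: finite-width fluctuations.** For $1\le\ell<L$, apply Lemma 5 to $W^{(\ell)}$. Let $V^\ell_t$ be its variable $V$ for the pair $(\mathbf u^\ell_t(\mathbf x),\mathbf u^\ell_t(\mathbf 1))$, and let $\widetilde V^\ell_t$ be its variable $\widetilde V$ for the pair $(\mathbf u^\ell_t(\mathbf x),\mathbf u^\ell_t(\mathbf y))$. Define

$$\zeta^\ell_t:=(PQ^{\ell-1}_t)\,V_t^\ell\,\mathbb 1\{PQ_t^{\ell-1}\le3\lambda,\ e^\ell_t(\mathbf x,\mathbf 1)\le\lambda^6/\ell\},$$

$$\nu^\ell_t:=\widetilde V^\ell_t\,\mathbb 1\{e^\ell_t(\mathbf x,\mathbf y)\le4\lambda^6/\ell\},$$

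where $Q=Q(\mathbf x)$. The indicators depend only on earlier layers. Conditionally on those layers, Lemma 5 gives the following bounds.

- The variable $\zeta^\ell_t$ has $L^q$-norm at most $C_q\lambda^4(\ell m)^{-1/2}$ and mean $O(\lambda^7/(\ell m))$.
- The variable $\nu_t^\ell$ has $L^q$-norm at most $C_q\lambda^6/(\ell\sqrt m)$ and mean $O(\lambda^6/(\ell m))$.

Put $\Xi^\ell:=\sum_{i=1}^\ell P^{\ell-i}\zeta^i$. By (6), the coefficients of $\nabla^aP^{\ell-i}$ have absolute sum at most $C(\ell-i+1)^{-a/2}$. Apply Minkowski's inequality within each layer and Burkholder's inequality to the conditionally centered contributions of the layers. For $a\in\{0,1\}$, this yields

$$\|\nabla^a\Xi^\ell_t\|_q\le C_q\Big(\sum_{i=1}^\ell\frac{\lambda^8}{(\ell-i+1)^a\,im}\Big)^{1/2}+C\sum_{i=1}^\ell\frac{\lambda^7}{(\ell-i+1)^{a/2}\,im}\le\frac{C_q\lambda^7\log L}{\ell^{a/2}\sqrt m}.$$

In the same way, for $1\le\ell_0\le\ell<L$ with $\ell-\ell_0\le T_L$,

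$$\Big\|\sum_{i=\ell_0}^\ell P^{\ell-i}\nu^i_t\Big\|_q\le\frac{C_q\lambda^6}{\ell_0}\Big(\sqrt{\frac{T_L}m}+\frac{T_L}m\Big)\le\frac{C_q\lambda^6L^{-7\delta/16}}{\ell_0}.$$

By Markov's inequality, Lemma 5 and a union bound, the following inequalities hold w.o.p. for all such $\ell_0,\ell$ and all $0\le t\le kL$:

$$\tfrac12\le S^\ell_t\le2,\qquad|\Xi^\ell_t|+\sqrt\ell\,|\nabla\Xi_t^\ell|\le L^{-1/4-\delta/3},\qquad\Big|\sum_{i=\ell_0}^\ell P^{\ell-i}\nu^i_t\Big|\le\frac{L^{-\delta/3}}{\ell_0}.\tag{7}$$

We assume (7) for all inputs and pairs formed from $\mathbf x,\mathbf y,\mathbf 1$. In particular, $\Lambda>0$. The rest of the proof is deterministic.

**Step 2: the recursions.** Suppose that, for some $\ell<L$,

$$e^i_t(\mathbf x,\mathbf 1)\le\lambda^6/i\quad\text{and}\quad e^i_t(\mathbf y,\mathbf 1)\le\lambda^6/i\qquad\text{on the cone for }1\le i\le\ell.\tag{8}$$

Since $\sqrt{2e}$ is the distance between the two directions, also $e^i_t(\mathbf x,\mathbf y)\le4\lambda^6/i$.

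Homogeneity of $\sigma$ gives $Q^0=Y$ and $Q^i=(PQ^{i-1})(1+V^i)$. By induction on $i\le\ell$,

$$Q^i=P^iY+\Xi^i\quad\text{on the cone}.\tag{9}$$

Indeed, (9) at level $i-1$ implies $Q^{i-1}\le3\lambda$, so the indicator in $\zeta^i$ equals one. Regularity and (7) now give

$$|Q^i-1|\le2\lambda i^{-1/4},\qquad|\nabla Q^i|\le2\lambda i^{-3/4},\tag{10}$$

with differences taken between points of the cone.

Let $\lambda^6/8\le i\le\ell$, so that $Q^i\in[1/2,3/2]$. Consider any of the three pairs of inputs. Let $\alpha_j=Q^i_{t+j}/(kPQ^i_t)$, $0\le j<k$, for the first input, and define $\beta_j$ likewise for the second. Both are probability vectors.

The cosine of the angle between the two vectors $\mathbf H^{(i)}_t$ is $1-\hat e^i_t$, where $\hat e^i=\psi(e^i)+\nu^i\in[0,5\lambda^6/i]$. Computing the inner product block by block,

$$e^{i+1}_t=1-\sum_j\sqrt{\alpha_j\beta_j}\,\big(1-\hat e^i_{t+j}\big).$$

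By (10), $\alpha_j$ and $\beta_j$ equal $1/k+O(\lambda i^{-3/4})$. Therefore

$$e^{i+1}=P\psi(e^i)+P\nu^i+f^{i+1},\qquad f^{i+1}_t=\frac12\sum_j\big(\sqrt{\alpha_j}-\sqrt{\beta_j}\big)^2+O(\lambda^7i^{-7/4}).\tag{11}$$

The sum of squares is $O(\lambda^2i^{-3/2})$.

**Step 3: proof of (8) for all layers.** The bound is trivial in layers $i\le\lambda^6/2$, since $e\le2$. Assume (8) up to $\ell$, where $\ell+1>\lambda^6/2$. Apply Lemma 6 to (11) with $z=0$, using the $T=\lceil\sqrt\ell\,\rceil$ steps that end at a point $(\ell+1,t)$ of the cone. By (7), we may take $\varepsilon=2/\ell$. This gives

$$(\ell+1)\,e_t^{\ell+1}\le C\big(1+\lambda^2+\lambda^7\ell^{-1/4}\big)\le C\lambda^{11/2}\le\lambda^6 ,$$

which completes the induction. Since $\Lambda^{-2}\|\mathbf U_0^{(L)}\|^2=PQ_0^{L-1}$, inequality (1) follows from (7) and (9).

**Step 4: the last $T_L$ layers.** Let $L-T_L\le i<L$. For each input, set

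$$D:=\nabla P^LY_0,\qquad\Delta^i_t:=\max_{0\le j\le k-2}|\nabla Q^i_{t+j}-D| .$$

Both quantities are $O(\lambda L^{-3/4})$.

By regularity, $\nabla P^iY$ is Lipschitz on $[0,kL]$ with constant $C\lambda L^{-5/4}$, and $D$ is its average under $p_{L-i}$. Independent variables with laws $p_{L-i}$ and $p_{L-i-1}$ have expected distance $O(\sqrt{T_L})$. Together with (7) and (9), this gives

$$\sum_tp_{L-i-1}(t)\,\Delta^i_t\le C\big(L^{-3/4-\delta/3}+\lambda L^{-5/4}\sqrt{T_L}\big)\le CL^{-3/4-\delta/3}.\tag{12}$$

With $\bar\jmath=(k-1)/2$, we have $Q^i_{t+j}-PQ^i_t=(j-\bar\jmath)D+O(\Delta^i_t)$. Using (10),

$$\sqrt{k\alpha_j}=1+\tfrac12(j-\bar\jmath)D(\mathbf x)+O\big(\Delta^i_t(\mathbf x)+\lambda^2/L\big),$$

and likewise for $\beta_j$ and $\mathbf y$. Since $k^{-1}\sum_j(j-\bar\jmath)^2=s^2$, (11) and (12) imply

$$\sum_tp_{L-i-1}(t)\Big|f_t^{i+1}-\frac{s^2}8\big(D(\mathbf x)-D(\mathbf y)\big)^2\Big|\le C\lambda L^{-3/2-\delta/3}.$$

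Let $z:=\gamma^2|G_0(\mathbf x)-G_0(\mathbf y)|^{4/3}/(2L)$, which is $O(\lambda^{4/3}/L)$. The definitions of $\gamma$ and $G_0$ give

$$c_0z^{3/2}=\frac{s^2}8\big(D(\mathbf x)-D(\mathbf y)\big)^2 .$$

By (5), this differs from $\omega(z)$ by $O(\lambda^4L^{-5/2})$. Lemma 6 with $T=T_L$ and $\varepsilon=2L^{-1-\delta/3}$ now yields

$$|e^L_0(\mathbf x,\mathbf y)-z|\le C\big(L^{-1-\delta/3}+L^{-1-\delta/4}+\lambda L^{-1-5\delta/24}\big)\le L^{-1-\delta/5}.$$

This is (2). ∎

## B Technical lemmas

**Lemma 5.** *Let $\mathbf u,\mathbf u'$ be unit vectors with $e=1-\langle\mathbf u,\mathbf u'\rangle$, and let $W$ be a standard Gaussian matrix with $m$ rows. Put $\mathbf a=\sqrt{2/m}\,\sigma(W\mathbf u)$ and $S=\|\mathbf a\|^2$, and define $\mathbf a',S'$ likewise. With $E=\{S,S'\in[1/2,2]\}$, set*

$$V:=(S/S'-1)\mathbb 1_E,\qquad\widetilde V:=\big(1-\cos\angle(\mathbf a,\mathbf a')-\psi(e)\big)\mathbb 1_E .$$

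*Then, for all $q\ge2$, $\mathbb P(E^c)\le C_qm^{-q}$ and*

$$\|V\|_q\le C_q\sqrt{e/m},\qquad\|\widetilde V\|_q\le C_qe/\sqrt m,\qquad|\mathbb EV|+|\mathbb E\widetilde V|\le Ce/m .$$

*Proof.* The variables $S-1$, $S-S'$ and $\eta:=\frac12\|\mathbf a-\mathbf a'\|^2-\psi(e)$ are averages of $m$ i.i.d. centered terms. These terms have $L^q$-norms at most $C_q$, $C_q\sqrt e$ and $C_qe$, respectively, and averaging gains a factor $m^{-1/2}$. This bounds $\mathbb P(E^c)$ and $\|V\|_q$. Since $(S,S')$ is exchangeable,

$$\mathbb EV=\tfrac12\mathbb E\big[(S-S')^2(SS')^{-1}\mathbb 1_E\big]=O(e/m).$$

On $E$, Taylor expansion of $(SS')^{-1/2}$ gives

$$1-\cos\angle(\mathbf a,\mathbf a')=\frac{\psi(e)+\eta-\frac12(\sqrt S-\sqrt{S'})^2}{\sqrt{SS'}}=\psi(e)+N+R .$$

Here $N=\eta-\frac12\psi(e)(S+S'-2)$ and, with $\chi=|S-1|+|S'-1|$,

$$|R|\le C\big((S-S')^2+e\chi^2+|\eta|\chi\big).$$

Thus $\|N\|_q\le C_qe/\sqrt m$ and $\|R\mathbb 1_E\|_q\le C_qe/m$. Finally, $N$ is centered, so $|\mathbb E[N\mathbb 1_E]|\le\|N\|_2\,\mathbb P(E^c)^{1/2}\le Ce/m$. ∎

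The next proof subtracts the linear response to the noise, a standard device for stochastic heat equations with monotone drift.

**Lemma 6.** *Let $e^i_t\in[0,2]$ for $0\le i\le T$ and $0\le t\le(k-1)(T-i)$. Suppose that, on this set and for $i\geq1$,*

$$e^i=P\psi(e^{i-1})+N^i+f^i,\qquad\Big|\sum_{j=1}^iP^{i-j}N^j\Big|\le\varepsilon .$$

*Then, for every $z\in[0,2]$,*

$$|e^T_0-z|\le2\varepsilon+\frac{4}{c_0^2T^2}+\sum_{i=1}^T\big(P^{T-i}|f^i-\omega(z)|\big)_0 .$$

*Proof.* Let $J^i=\sum_{j=1}^iP^{i-j}N^j$ and $v^i=e^i-J^i-\varepsilon$, so that $e^i-2\varepsilon\le v^i\le e^i$. Since $\omega$ is nondecreasing,

$$v^i=Pv^{i-1}-P\omega(e^{i-1})+f^i\le P\psi(v^{i-1})+f^i.$$

Define $z_0=2$ and $z_i=\psi(z_{i-1})+\omega(z)$. Since $\psi$ is nondecreasing and 1-Lipschitz,

$$(v^i-z_i)_+\le P(v^{i-1}-z_{i-1})_++|f^i-\omega(z)| .$$

Iterating from $v^0\le z_0$ bounds $e_0^T-z_T$ by $2\varepsilon$ plus the sum in the statement. Using $e^i-J^i+\varepsilon$ and $z_0=0$ gives the corresponding lower bound.

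In both cases $z_i\ge0$ and $z_i-z=\psi(z_{i-1})-\psi(z)$. Let $y_i=|z_i-z|$. The concave function $\psi$ is subadditive on $[0,\infty)$, so (5) gives

$$y_i\le\psi(y_{i-1})\le y_{i-1}\big(1-c_0\sqrt{y_{i-1}}\big).$$

Hence $y_i^{-1/2}\ge y_{i-1}^{-1/2}+c_0/2$, and $y_T\le4/(c_0T)^2$. ∎

*Proof of Lemma 1.* We use the martingale decomposition of Ho and Hsing (1997). Let $\mathcal F_j$ be generated by $(\mathbf Z_i)_{i\le j}$, and let $\mathcal P_j=\mathbb E[\,\cdot\,|\mathcal F_j]-\mathbb E[\,\cdot\,|\mathcal F_{j-1}]$. Resampling $\mathbf Z_{j-i}$ shows that $\|\mathcal P_{j-i}Y_j\|_q\le C_q\|A_i\|$. Apply Burkholder's inequality to $\sum_jc_j\mathcal P_{j-i}Y_j$ and sum over $i$ to obtain

$$\Big\|\sum_jc_j(Y_j-1)\Big\|_q\le C_q\Big(\sum_jc_j^2\Big)^{1/2}.\tag{13}$$

With (6), this gives $\|\nabla^aP^\ell(Y-1)_t\|_q\le C_q(\ell+1)^{-1/4-a/2}$. The moment bounds follow, and a union bound gives regularity.

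The $L^2$-errors made by approximating $Y_0$ with functions of $(\mathbf Z_j)_{|j|\le l}$ are summable in $l$. Under this condition, Theorem 21.1 of Billingsley (1968) gives the invariance principle for the partial sums of $Y-1$, with variance $\tau^2$.

The rescaled coefficients of $\Gamma_{\lfloor bu\rfloor}$ and $G_{\lfloor bu\rfloor}$ converge in $L^2(\mathbb R)$, by (6) and the local limit theorem. Approximate them by step functions and control the error by (13). This proves the asserted convergence, with

$$\bar\Gamma_u=\int\varphi(v-u)\,d\mathsf W(v),\qquad\bar G_u=2\pi^{1/4}\,\partial_u\bar\Gamma_u,$$

for a Brownian motion $\mathsf W$. The covariances follow by differentiating $\operatorname{Cov}(\bar\Gamma_0,\bar\Gamma_u)=e^{-u^2/4}/(2\sqrt\pi)$. ∎

## C Proofs of Theorems 3 and 4

*Proof of Theorem 3.* We have $r_0=\Lambda^{-1}\|\mathbf U^{(L)}_0\|\,(1-e^L_0(\mathbf x,\mathbf 1))$. Inequality (4) follows from Theorem 2 and $\sqrt v=(1+v)/2+O((v-1)^2)$.

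Define

$$\mathbf v(\mathbf x):=\frac{\sqrt L}\gamma\Big(\Lambda^{-1}\mathbf U_0^{(L)}(\mathbf x)-r_0(\mathbf x)\mathbf u_\circ\Big),$$

which is orthogonal to $\mathbf u_\circ$. Writing $e=e^L_0$, the inner product $\langle\mathbf v(\mathbf x),\mathbf v(\mathbf y)\rangle$ equals

$$\frac{L\,\|\mathbf U_0^{(L)}(\mathbf x)\|\,\|\mathbf U_0^{(L)}(\mathbf y)\|}{\gamma^2\Lambda^2}\Big(e(\mathbf x,\mathbf 1)+e(\mathbf y,\mathbf 1)-e(\mathbf x,\mathbf y)-e(\mathbf x,\mathbf 1)e(\mathbf y,\mathbf 1)\Big).$$

For regular $\mathbf x,\mathbf y$, Theorem 2 therefore gives, w.o.p.,

$$\langle\mathbf v(\mathbf x),\mathbf v(\mathbf y)\rangle=K\big(G_0(\mathbf x),G_0(\mathbf y)\big)+O(L^{-\delta/5}).\tag{14}$$

Partition $\mathbb R$ into intervals of length $L^{-\delta/10}$. For each interval that contains the value $G_0$ of some regular sequence, choose one such sequence. Regular sequences have $|G_0|\le C\lambda$, so this gives $\mathbf x^1,\dots,\mathbf x^N$ with $N\le C\lambda L^{\delta/10}$.

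Let $\widehat{\mathsf K}$ be the Gram matrix of the vectors $\mathbf v(\mathbf x^a)$, and let $\mathsf K_{aa'}=K(G_0(\mathbf x^a),G_0(\mathbf x^{a'}))$. Then, w.o.p.,

$$\|\widehat{\mathsf K}^{1/2}-\mathsf K^{1/2}\|^2\le\|\widehat{\mathsf K}-\mathsf K\|\le C\lambda L^{-\delta/10}.\tag{15}$$

The first inequality holds for all positive semidefinite matrices (Bhatia, 1997, Theorem X.1.1). The second follows from (14).

Condition on the first $L-1$ layers. The vectors $(\langle\mathbf w_i,\mathbf v(\mathbf x^a)\rangle)_{a\le N}$, $i\le M$, are i.i.d. $\mathcal N(0,\widehat{\mathsf K})$ and independent of $(\xi_1,\dots,\xi_M)$. With additional independent randomness, write them as $\widehat{\mathsf K}^{1/2}\mathbf g_i$ with standard normal $\mathbf g_i$. Draw $B_i$ from the law of fractional Brownian motion conditioned on

$$\big(B_i(G_0(\mathbf x^a))\big)_{a\le N}=\mathsf K^{1/2}\mathbf g_i .$$

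These paths have the required law and independence properties.

For regular $\mathbf x$, let $\mathbf x^a$ represent the interval containing $G_0(\mathbf x)$. The difference $\langle\mathbf w_i,\mathbf v(\mathbf x)\rangle-B_i(G_0(\mathbf x))$ is the sum of

$$\langle\mathbf w_i,\mathbf v(\mathbf x)-\mathbf v(\mathbf x^a)\rangle,\qquad\big((\widehat{\mathsf K}^{1/2}-\mathsf K^{1/2})\mathbf g_i\big)_a,\qquad B_i(G_0(\mathbf x^a))-B_i(G_0(\mathbf x)).$$

Each term is conditionally centered Gaussian. By (14) and (15), w.o.p. each has conditional variance at most $C\lambda L^{-\delta/10}$. Their sum is thus at most $L^{-\delta/25}/\gamma$ in absolute value w.o.p., which proves (3). ∎

*Proof of Theorem 4.* For stationary functionals $F,F'$ of the input, write

$$[F,F']:=\sum_{h\in\mathbb Z}\operatorname{Cov}_X(F_0,F'_h).$$

The series used below converge absolutely by Step 2. The form is symmetric and positive semidefinite, so the Cauchy–Schwarz inequality applies to it.

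**Step 1: scale and moments.** We have $\Lambda^2=2\prod_{\ell<L}S^\ell_0(\mathbf 1)$, with independent factors of mean one and variance $5/m_\ell$. W.o.p. all factors lie in $[1/2,2]$, where $|\log S-(S-1)|\le2(S-1)^2$. Since $\sum_{\ell<L}1/m_\ell\le1/c$, it follows that $\log\Lambda=O_{\mathbb P}(1)$.

Similarly, $\|\mathbf U^{(\ell+1)}\|^2=P(\|\mathbf U^{(\ell)}\|^2S^\ell)$ and Minkowski's inequality give

$$\mathbb E\|\mathbf U^{(L)}_0(\mathbf X)\|^4\le C\prod_{\ell<L}(1+5/m_\ell)\le C.\tag{16}$$

Almost surely, each path $f=B_i$ satisfies

$$|f(u)-f(v)|\le C_f(1+|u|+|v|)\,|u-v|^{1/2}\tag{17}$$

for a finite constant $C_f$, whose law does not depend on $L$. This follows from the sublinear growth of $B_i$ and from the Borel–Cantelli lemma, applied to its identically distributed and integrable Hölder seminorms on the intervals $[j,j+2]$.

**Step 2: long lags.** Let $d_F(R)$ be the $L^2(\mathbb P_X)$-distance from $F_0$ to the functions of $(\mathbf Z_j)_{|j-t_L|\le R}$. Disjoint blocks of innovations are independent, so for $h\ne0$,

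$$|\operatorname{Cov}_X(F_0,F'_h)|\le d_F(|h|/3)\operatorname{Var}_X(F'_0)^{1/2}+d_{F'}(|h|/3)\operatorname{Var}_X(F_0)^{1/2}.\tag{18}$$

Let $R\ge\sqrt L$, and obtain $\widetilde{\mathbf X}$ by setting the innovations with $|j-t_L|>R$ to zero. For $|j-t_L|\le R/2$, the difference $\mathbf X_j-\widetilde{\mathbf X}_j$ is $O(R^{-q})$ in $L^8$ for every $q$.

Both $\Gamma_0$ and $G_0$ are weighted sums of the $Y_j-1$. Drop the terms with $|j-t_L|>R/2$ and replace $\mathbf X$ by $\widetilde{\mathbf X}$ in the others. By (6) and (13), the error in $L^4$ is at most $C_q(R/\sqrt L)^{-q}$. Consequently, for every $q$ and every $f$ satisfying (17),

$$d_\Gamma(R)+d_{f(G)}(R)\le C_q(1+C_f)(R/\sqrt L)^{-q}.\tag{19}$$

For the network itself, use

$$(\sigma(u)-\sigma(v))^2+(\sigma(-u)-\sigma(-v))^2\le(u-v)^2 .$$

The weights are symmetric, so iterating over the layers gives

$$\mathbb E\|\mathbf U_0^{(L)}(\mathbf X)-\mathbf U_0^{(L)}(\widetilde{\mathbf X})\|^2\le\frac2d\sum_jp_L(j)\,\mathbb E\|\mathbf X_j-\widetilde{\mathbf X}_j\|^2 .$$

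By (6), the right-hand side decays faster than any power of $R/\sqrt L$. Hence

$$\mathbb E\big[d_{H_i^{(L)}}(R)+d_{\Lambda r}(R)\big]\le C_q(R/\sqrt L)^{-q}.\tag{20}$$

**Step 3: remainders.** Define $F_{t,i}$, $\mathcal E_{t,i}$ and $\mathcal E'_t$ by

$$\Lambda^{-1}H^{(L)}_{t,i}=h_ir_t+F_{t,i},\qquad F_{t,i}=\mathbb 1\{\xi_i>0\}\frac\gamma{\sqrt L}B_i(G_t)+\mathcal E_{t,i},\tag{21}$$

and $r_t=\frac12(1+P^LY_t)+\mathcal E'_t$.

We may restrict to $\min_i|\xi_i|\ge L^{-1/4}$, an event whose probability tends to one. By Lemma 1 and Theorem 3, w.o.p. $r_0\ge1/2$ and the normalized pre-activation in (3) is within $L^{-1/3}$ of $\xi_ir_0$. It then has the sign of $\xi_i$. So, outside an event of probability $O(L^{-q})$ for every $q$,

$$|\mathcal E_{0,i}|\le L^{-0.51},\qquad|\mathcal E'_0|\le L^{-1/3}.$$

By Step 1, the fourth $\mathbb E_X$-moments of both remainders are $O_{\mathbb P}(1)$. The Cauchy–Schwarz inequality on the exceptional event gives

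$$\mathbb E_X[\mathcal E_{0,i}^2]=O_{\mathbb P}(L^{-1.02}),\qquad\mathbb E_X[(\mathcal E'_0)^2]=O_{\mathbb P}(L^{-2/3}).\tag{22}$$

Bound the autocovariances at lags $|h|\le L^{0.51}$ by (22). By (18)–(20), the remaining lags contribute $O_{\mathbb P}(L^{-q})$ for every $q$. Therefore

$$[\mathcal E_i,\mathcal E_i]=o_{\mathbb P}(L^{-1/2}),\qquad[\mathcal E',\mathcal E']=o_{\mathbb P}(1).\tag{23}$$

**Step 4: main terms.** The weights of $P^L$ sum to one, so $[P^LY,P^LY]=\tau^2$.

Fix deterministic functions $f,g$ satisfying (17). By (18) and (19), the lag-$h$ covariances among $\Gamma$, $f(G)$ and $g(G)$ are $O((1+|h|/b)^{-2})$, uniformly in $L$. By Lemma 1 and uniform integrability, they converge along $h=\lfloor bu\rfloor$. Dominated convergence and Gaussian regression give

$$b^{-1}[f(G),g(G)]\to\int\operatorname{Cov}\big(f(\tau\bar G_0),g(\tau\bar G_u)\big)\,du,$$

$$b^{-1}[\Gamma,f(G)]\to\tau\,\mathbb E[\bar G_0f(\tau\bar G_0)]\int\operatorname{Cov}(\bar\Gamma_0,\bar G_u)\,du=0 .$$

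The last integral vanishes because its integrand is odd.

The law of $\mathbf B$ does not depend on $L$, so these relations hold with errors $o_{\mathbb P}(1)$ for $f=B_i$ and $g=B_j$. Combining them with (23) and $b=s\sqrt L$, we obtain

$$\begin{gathered}[r,r]=\frac{\tau^2}4+o_{\mathbb P}(1),\qquad[r,F_i]=o_{\mathbb P}(L^{-1/4}),\\ \sqrt L\,[F_i,F_j]=s\gamma^2\,\mathbb 1\{\xi_i,\xi_j>0\}\,\mathcal V_{ij}+o_{\mathbb P}(1).\end{gathered}\tag{24}$$

**Step 5: proof of (i)–(iv).** Statement (i) follows from (21) and (24).

For (ii), $\mathcal R^{\mathrm{GAP}}_{ij}$ is the cosine, with respect to $[\cdot,\cdot]$, between $a=r+F_i/\xi_i$ and $a'=r+F_j/\xi_j$. It tends to one. With $v=a-a'$, (24) gives

$$1-(\mathcal R_{ij}^{\mathrm{GAP}})^2=\frac{[a,a][v,v]-[a,v]^2}{[a,a][a',a']}=\frac4{\tau^2}[v,v]+o_{\mathbb P}(L^{-1/2}).$$

Dividing by $1+\mathcal R^{\mathrm{GAP}}_{ij}$ proves (ii).

On the event $\mathbf h=0$, statement (iii) follows from (23). Otherwise, write $\Lambda^{-2}\Sigma^{\mathrm{GAP}}$ in blocks according to $\mathbb R\mathbf h\oplus\mathbf h^\perp$. By (24):

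- the scalar block is $\alpha=\tau^2\|\mathbf h\|^2/4+o_{\mathbb P}(1)$;
- the off-diagonal block is $\mathbf c=o_{\mathbb P}(L^{-1/4})$;
- the remaining block is $\mathsf D=L^{-1/2}\big(s\gamma^2\,\Pi\mathcal V\Pi|_{\mathbf h^\perp}+o_{\mathbb P}(1)\big)$.

In the positive semidefinite order, the matrix lies between

$$\operatorname{diag}\big(\alpha/2,\ \mathsf D-2\|\mathbf c\|^2\alpha^{-1}I\big)\quad\text{and}\quad\operatorname{diag}\big(3\alpha/2,\ \mathsf D+2\|\mathbf c\|^2\alpha^{-1}I\big).$$

Monotonicity of eigenvalues gives (iii).

For (iv), take $\mathbb E_X$ in (21). Then use $\Pi\mathbf h=0$, (22), and the convergence of $G_0$ to $\tau\bar G_0$ together with uniform integrability.

**Step 6: positive definiteness.** Let $\mathbf b_l\in\mathbb R^M$ be the $l$-th coefficient of $\mathbf B(\tau\,\cdot)$ in the orthonormal Hermite basis. Mehler's formula gives

$$\mathcal V=\sum_{l\ge1}\mathbf b_l\mathbf b_l^\top\int\rho(u)^l\,du .$$

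Each integral is nonnegative, because $\rho^l$ is an integrable covariance function. It is positive for even $l$.

For a nonzero polynomial $g$ with $\int g\varphi=0$, the spectral representation of fractional Brownian motion gives

$$\operatorname{Var}\int B_i(\tau u)g(u)\varphi(u)\,du=C\int|\widehat{g\varphi}(v)|^2\,|v|^{-7/3}\,dv>0 .$$

The matrix $(\mathbf b_2,\mathbf b_4,\dots,\mathbf b_{2M})$ therefore has independent nondegenerate Gaussian rows and is almost surely invertible. Hence $\mathcal V$ is almost surely positive definite. ∎
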